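\documentclass[onecolumn,journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\lm}{\underline{m}}

\begin{document}

\title{Safe active learning without a safe backup:\\ the critical drift rate of a Bayesian last layer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees for safe learning-based control usually rest on a backup that is known to remain safe forever. When the plant drifts, no such backup need exist. We study predictive control of a recurrent neural network whose last layer drifts at rate $\rho$, given only one input plan that is safe initially. We determine the safety margin $\epsilon$ at which a learning controller can keep operating whenever a clairvoyant one can. For $d$ hidden states, horizon $H$ and noise level $\sigma\geq\epsilon$, the condition $\epsilon^3\gtrsim d^2\sigma^2H\rho$ is necessary and sufficient up to logarithms. For long lifetimes the logarithms are identified as well. Above this threshold, a controller built on a Kalman recursion is \textit{(i)} recursively feasible, \textit{(ii)} safe, \textit{(iii)} exploring for a nearly minimal fraction of the time, and \textit{(iv)} close to optimal at all other times. The threshold persists when only the drift of the outputs is bounded. No convexity or persistent excitation is assumed.
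\end{abstract}

\section{Introduction}
Recurrent neural networks (RNNs) are convenient prediction models for model predictive control (MPC), and their linear output layer is cheap to adapt online. \citet{boca2026} combine such a Bayesian last layer (BLL) with a controller that explores safely for a finite time and then pursues its goal. Their analysis takes the true last layer to be constant, so that confidence intervals only shrink and the terminal set only grows.

A main reason for adapting a model, however, is that the plant changes. In a district heating network, for instance, fouling and seasonal losses can make last year's safe schedule unsafe. Old certificates then expire and exploration cannot end. Moreover, the controller must find its next safe operating region before the present one disappears, using only experiments that are themselves safe. The objective of this work is to determine how much drift can be survived in this way, and at what cost.

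\subsection{Related work}
For constant systems, safe exploration has been analysed with Gaussian processes \citep{sui2015,prajapat2025a,prajapat2025b} and with BLL models \citep{lew2022,boca2026}. Recent work also bounds cumulative regret \citep{rokni2025,wendl2026}. These results use a seed, terminal set or fallback policy that stays safe throughout.

For changing systems, adaptive MPC obtains recursive feasibility through robustness to the admissible parameter variations \citep{tanaskovic2019}, while event-triggered safe optimisation reverts to a backup controller \citep{holzapfel2024}. The closest work is \citet{li2024}, where the certified set is allowed to shrink. That method is safe while its certified set is non-empty, and its optimality guarantee concerns problems that become stationary. To our knowledge, no earlier result characterises when the certified set can be kept non-empty under persistent drift.

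Without safety constraints, the average regret of drifting bandits scales as $\rho^{1/3}$ \citep{besbes2014,cheung2019}. Even there, the bias that drift induces in least squares is delicate \citep{zhao2021}. Treating it as a generic model error amplifies it by $\sqrt d$, which for generic errors is essentially unavoidable \citep{lattimore2020}. The bias can be controlled by interleaving experiments chosen in advance \citep{iwazaki2025}, but a safe learner discovers its admissible experiments only one at a time.

\subsection{Main contribution}
\begin{enumerate}
\item \textit{Safety and performance without a backup}: we give a controller that stays safe and feasible whenever a clairvoyant controller could keep a margin $\epsilon$ by deforming its plan continuously. Outside a small fraction of exploration cycles, it nearly matches the best plan that the clairvoyant controller could have reached (Theorem~\ref{th:1}). A variant moves the terminal equilibrium itself (Theorem~\ref{th:2}).
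\item \textit{Drift measured at the output}: up to a logarithm, the same guarantee holds if only the rate of change of the outputs is known (Theorem~\ref{th:3}). The $\sqrt d$ amplification is thus avoided although the experiments are chosen adaptively.
\item \textit{Matching limits}: up to logarithms, no controller tolerates faster drift or explores less (Theorem~\ref{th:4}). For long lifetimes, the critical drift rate is determined up to an absolute constant. The resulting economic loss scales as $\rho^{1/4}$.
\end{enumerate}

\subsection{Paper outline}
Section~\ref{sec:problem} states the problem and Section~\ref{sec:bll} the estimator. Section~\ref{sec:alg} gives the controller and its guarantees, Section~\ref{sec:limits} the lower bounds, and Section~\ref{sec:concl} the conclusions. Proofs are in the Appendix.

\subsection{Notation}
The Euclidean norm is $\|\cdot\|$, and $\|x\|_P=\sqrt{x^\top Px}$. Logarithms are natural unless a base is shown. The symbols $c,C$ denote positive absolute constants whose values may change between occurrences.

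\section{Problem statement}\label{sec:problem}
Consider the system
\begin{equation}
x_{k+1}=\phi(x_k,u_k),\qquad y^\star_k=\theta_k^{\star\top}x_k,\qquad \tilde y_k=y^\star_k+\eta_k .
\end{equation}
As in \citet{boca2026}, the hidden dynamics $\phi$ and the hidden state $x_k\in\mathbb R^{n_x}$ are known. We take $\phi$ to be continuous. The noise $\eta_k$ is $\sigma$-subGaussian conditionally on the past and on $\theta_k^\star$.

Operation consists of $T$ consecutive \emph{cycles}, where cycle $t$ comprises the steps $k=(t-1)H+h$, $h=1,\dots,H$. Before each cycle, the controller selects a \emph{plan} $a$, namely the $H$ inputs that generate these states, from a compact set $\A$. The resulting states $x_{t,h}(a)$ can be computed in advance. Fix a tolerance $\epsilon>0$, a parameter bound $B\geq\epsilon$ and $\delta\in(0,1)$, and set
\[
\omega=\epsilon/30,\qquad \ell=\log(B/\omega).
\]

\begin{assumption}\label{ass:plans}
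Under every sequence of plans, the state remains in a compact subset $\X$ of the unit ball that lies within distance $\omega/B$ of a $d$-dimensional subspace, $d\geq1$. There are continuous nominal trajectories $x_h:\A\to\X$ with $\|x_{t,h}(a)-x_h(a)\|\leq\omega/B$.
\end{assumption}

One may always take $d=n_x$, but $d$ can be much smaller for a wide network. The second condition holds exactly under a periodic terminal constraint. For a contractive RNN it holds if all cycles are preceded by a common input segment of length $O(\ell)$, appended to every plan. Section~\ref{subsec:moving} allows the terminal state to move.

\begin{assumption}\label{ass:drift}
For a known $\rho>0$ and all $k$, $\|\theta^\star_k\|\leq B$ and $\|\theta^\star_{k+1}-\theta^\star_k\|\leq\rho$.
\end{assumption}

The drift is otherwise arbitrary and may react to past inputs and measurements. The output at step $h$ of a cycle must lie in $[y_{\min,h},y_{\max,h}]$, where some but not all bounds may be infinite. For $Y\in\mathbb R^H$ define the margin
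\[
m(Y)=\min_h\min\{y_{\max,h}-Y_h,\;Y_h-y_{\min,h}\},
\]
which is $1$-Lipschitz in $\|\cdot\|_\infty$. The nominal outputs and the margin of a plan in cycle $t$ are
\[
Y_t(a)=\big(\theta_{(t-1)H+1}^{\star\top}x_h(a)\big)_{h=1}^H,\qquad m_t(a)=m(Y_t(a)).
\]

\begin{assumption}\label{ass:cost}
A plan $a^\circ$ with $m_1(a^\circ)\geq\epsilon$ is known. The cost $\mathcal L_t(a,Y)$ is revealed before cycle $t$, is continuous, and is $L$-Lipschitz in $Y$ with respect to $\|\cdot\|_\infty$.
\end{assumption}

Nothing is assumed about the later safety of $a^\circ$. Our benchmark is a clairvoyant controller that knows the whole drift and may deform its plan arbitrarily far in each cycle, provided that it keeps margin $\epsilon$. The plans it can reach are given by $\R_0=\{a^\circ\}$ and
\begin{equation}\label{eq:R}
\R_t=\text{the union of the connected components of }\{a\in\A\mid m_t(a)\geq\epsilon\}\text{ that meet }\R_{t-1}.
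\end{equation}
The best reachable cost is $V_t^\epsilon=\inf_{a\in\R_t}\mathcal L_t(a,Y_t(a))$, with $\inf\emptyset=\infty$.

A connectedness restriction is needed even without drift \citep{prajapat2025b}, since an isolated plan that excites a new direction of $\theta^\star$ may never be certifiable. Note, however, that $\R_t$ can have many components. It retains regions that were cut off long ago, and any one of them may turn out to be the only survivor.

We pursue two objectives:
\begin{itemize}
\item Objective 1: operate safely for as long as $\R_t\neq\emptyset$, with cost close to $V^\epsilon_t$ in most cycles;
\item Objective 2: find the largest drift rate, and the least amount of exploration, compatible with Objective 1.
\end{itemize}

\section{Safe active learning via a drifting Bayesian last layer}\label{sec:bll}
This section introduces the estimator and bounds both its error and the number of informative measurements it can receive.

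\subsection{Bayesian last layer with process noise}
Cycles are grouped into \emph{epochs} of length $W$. We set
\begin{equation}\label{eq:par}
W=\Big\lfloor\frac{\omega}{H\rho}\Big\rfloor,\qquad
r=\max\Big\{9\omega^2,\;\sigma^2\Big(6d\ell+2\log\frac T\delta\Big)\Big\},\qquad
N=\frac{2d\ell r}{\omega^2},
\end{equation}
and assume $W\geq1$. At the first step of each epoch, the estimator is reset to $\bar\theta=0$, $P=B^2I$. If the measurement at step $k$ is selected for learning, we perform the update
\begin{equation}\label{eq:kf}
\bar\theta\gets\bar\theta+\frac{Px_k(\tilde y_k-\bar\theta^\top x_k)}{r+x_k^\top Px_k},\qquad
P\gets P-\frac{Px_kx_k^\top P}{r+x_k^\top Px_k}.
\end{equation}
After every step, selected or not, $P\gets P+qI$ with $q=\omega^2/(WH)$.

This is the classical Kalman parameter tracker \citep{ljung1990}, related to the time-varying Gaussian process model of \citet{bogunovic2016}. We use it without any stochastic model of the drift.

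\subsection{Confidence bounds and pessimistic set}
\begin{lemma}\label{lem:kf}
Let Assumptions~\ref{ass:plans} and~\ref{ass:drift} hold. Suppose that measurements are selected before they are observed, and only if $\|x_k\|_P>3\omega$. Then at most $N$ measurements are selected in any epoch. Moreover, with probability at least $1-\delta$, before every step $k\leq TH$,
\begin{equation}\label{eq:conf}
|(\theta_k^\star-\bar\theta)^\top x|\leq3\|x\|_P\qquad\forall x\in\mathbb R^{n_x}.
\end{equation}
\end{lemma}

Using the values of $\bar\theta$ and $P$ at the start of cycle $t$, define
\[
\hat Y_t(a)=\big(\bar\theta^\top x_{t,h}(a)\big)_{h=1}^H,\qquad
w_t(a)=\omega+3\max_h\|x_{t,h}(a)\|_P,\qquad
\lm_t(a)=m(\hat Y_t(a))-w_t(a).
\]
These functions are continuous in $a$. Under~\eqref{eq:conf} and Assumption~\ref{ass:plans},
\begin{equation}\label{eq:sand}
\|\hat Y_t(a)-Y_t(a)\|_\infty\leq w_t(a),\qquad m_t(a)-2w_t(a)\leq\lm_t(a)\leq m_t(a).
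\end{equation}
The \emph{pessimistic set} is $\Z_t=\{a\in\A\mid\lm_t(a)\geq4\omega\}$.

\section{Lifelong safe active learning with sparse exploration and close-to-optimal performance}\label{sec:alg}
We now address Objective 1, first in the setting above and then in two variants.

\subsection{Algorithm description}
Algorithm~\ref{algo} remembers one earlier pessimistic set $\M$, stored through a copy of $\bar\theta$, $P$ and the initial state of that cycle. This set serves as a temporary backup and is replaced before it expires. The stored data thus consist of $O(n_x^2)$ numbers.

\begin{algorithm}[h]
\caption{Safe active learning without a safe backup}\label{algo}
\begin{algorithmic}[1]
\State $\M\gets\{a^\circ\}$
\For{$t=1,\dots,T$}
\State Reset the estimator if an epoch begins
\If{some $a\in\Z_t\cup\M$ has $w_t(a)>10\omega$} \quad(\texttt{Exploration})
\State Apply such a plan; use~\eqref{eq:kf} at one step $h$ attaining the maximum in $w_t(a)$
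\ElsIf{$\Z_t\neq\emptyset$} \quad(\texttt{Goal-reaching})
\State $\M\gets\Z_t$
\State Apply a minimiser of $\mathcal L_t(a,\hat Y_t(a))$ over $\Z_t$
\Else
\State Stop and raise an alarm
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The choice among informative plans in line 5 is free and may be guided by the cost. In contrast with \citet{boca2026}, the decision whether to explore ignores the cost, because a region that is uneconomic today may later be the only safe one.

\subsection{Theoretical guarantees}
\begin{theorem}\label{th:1}
Let Assumptions~\ref{ass:plans}--\ref{ass:cost} hold and let $W>N$, which is the case if
\begin{equation}\label{eq:thr}
\epsilon\geq C\Big[\sigma^2H\rho\,d\ell\Big(d\ell+\log\frac T\delta\Big)\Big]^{1/3}+CH\rho\,d\ell .
\end{equation}
With probability at least $1-\delta$, Algorithm~\ref{algo} has the following properties:
\begin{enumerate}
\item recursive feasibility: it does not stop in any cycle with $\R_t\neq\emptyset$;
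\item safety: the output constraints hold at every executed step;
\item sparse exploration: every epoch contains at most $N$ exploration cycles;
\item close-to-optimal performance: in every goal-reaching cycle, the cost $J_t$ actually incurred satisfies $J_t\leq V_t^\epsilon+L\epsilon$.
\end{enumerate}
\end{theorem}

An alarm therefore certifies that the clairvoyant controller has lost its margin too. For $\epsilon\leq\sigma$, the exploration fraction $N/W$ is of order $d^2\sigma^2H\rho/\epsilon^3$, up to logarithms. Summing claims 3 and 4 gives a closed-loop bound relative to $V_t^0$, the benchmark~\eqref{eq:R} with no margin.

\begin{corollary}\label{cor:price}
In Theorem~\ref{th:1}, suppose also that costs lie in $[0,1]$, that $\R_T\neq\emptyset$, and that
\begin{equation}\label{eq:sens}
\frac1T\sum_{t=1}^T(V^\epsilon_t-V^0_t)\leq\kappa\epsilon .
\end{equation}
Then, on the same event, $\frac1T\sum_{t}(J_t-V^0_t)\leq(L+\kappa)\epsilon+N/W+N/T$.
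\end{corollary}

For fixed $L,\kappa$ and $T\geq W$, the choice $\epsilon=(d^2\sigma^2H\rho)^{1/4}$, when it is at most $\sigma$ and satisfies the hypotheses, gives an average loss of order $(d^2\sigma^2H\rho)^{1/4}$ up to logarithms.

\subsection{Moving terminal equilibrium}\label{subsec:moving}
The state at which cycles join may itself become unsafe. To cover this case, let the output bounds be independent of $h$, and let $\mathcal E\subseteq\X$ be a known set of equilibria. For $e\in\mathcal E$, let $\A(e)$ be a compact set of $H$-step plans from $e$ to $e$ within $\X$, containing a plan $a^e$ that holds $e$. Let $\C_t(e)$ be the component of $a^e$ in $\{a\in\A(e)\mid m_t(a)\geq\epsilon\}$.

Some condition against dead ends is now required. If the safe region splits into physically separate parts and one of them later vanishes, even a controller that observes $\theta^\star_k$ has to guess.

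\begin{assumption}\label{ass:dead}
There is a known $\mu\geq\epsilon$ such that, whenever $m_t(a^e)\geq\mu$, some plan in $\C_t(e)$ visits an $e'\in\mathcal E$ with $m_t(a^{e'})\geq\mu+\epsilon$. The initial state is an $e\in\mathcal E$ with $m_1(a^e)\geq\mu+\epsilon$.
\end{assumption}

The controller knows neither $e'$ nor a safe route to it. In the spirit of \citet{limon2018}, we let it choose its terminal equilibrium. Run Algorithm~\ref{algo} with $\A=\A(e)$ and with $\M$ always equal to $\{a^e\}$, where $e$ is the current equilibrium. Use the first non-exploration cycle of each epoch for a \emph{transfer}: follow a plan in $\Z_t$ to some $e'\in\mathcal E$ with $\lm_t(a^{e'})\geq\mu+10\omega$, hold $e'$ for the rest of the cycle, and set $e\gets e'$. Here $\lm_t(a^{e'})$ is evaluated along the constant trajectory at $e'$.

\begin{theorem}\label{th:2}
Let $\X$ be as in Assumption~\ref{ass:plans}, let Assumptions~\ref{ass:drift}--\ref{ass:dead} hold, and let $W>N$. With probability at least $1-\delta$, the modified algorithm never stops, every transfer is feasible, and the output constraints always hold. In all but at most $N+1$ cycles per epoch, its cost is at most $\min_{a\in\C_t(e)}\mathcal L_t(a,Y_t(a))+L\epsilon$.
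\end{theorem}

\subsection{Drift measured at the output}
The norm in Assumption~\ref{ass:drift} depends on the coordinates of the hidden state, which have no physical meaning. An operator is more likely to know a bound of the form
\begin{equation}\label{eq:out}
|(\theta^\star_{k+1}-\theta^\star_k)^\top x|\leq\rho\qquad\forall x\in\X .
\end{equation}
Converting~\eqref{eq:out} into a Euclidean bound can cost a factor $\sqrt d$ even in the best coordinates. This loss can be avoided.

\begin{theorem}\label{th:3}
Let Assumptions~\ref{ass:plans} and~\ref{ass:cost} hold with $d=n_x$ and $x_{t,h}=x_h$. Let $\|\theta^\star_k\|\leq B$ and let~\eqref{eq:out} hold. Define
\[
N'=Cd\ell\Big(d\ell+\log\frac T\delta\Big)\Big(1+\frac{\sigma^2}{\epsilon^2}\log\frac{2HT}{\delta}\Big).
\]
If $W>N'$, there is a randomised controller that satisfies the four claims of Theorem~\ref{th:1}, with $N'$ in place of $N$, with probability at least $1-\delta$.
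\end{theorem}

This controller expands its safe set without a uniform confidence region. Candidate last layers each propose a plan at the frontier of what has been learned, and a short fresh experiment discards those whose proposals fail. It enumerates exponentially many candidates, so the theorem concerns what is statistically possible.

\section{Fundamental limits}\label{sec:limits}
We turn to Objective 2. A controller is called \emph{reliable} for a given network if, for every drift satisfying Assumptions~\ref{ass:drift} and~\ref{ass:cost} with $\R_T\neq\emptyset$, it completes all $T$ cycles without a violation with probability at least $1-\delta$. It may be randomised and use unlimited computation.

\begin{theorem}\label{th:4}
Let the noise be independent $\mathcal N(0,\sigma^2)$. Let $d\geq4$, $H\geq1$, $H\rho\leq\epsilon\leq B/8$, $\delta\leq1/4$ and $T\geq T_0:=C\ell^2B/(H\rho)$. Consider networks with $n_x=d$ and $x_{t,h}=x_h$.
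\begin{enumerate}
\item Critical drift: if every such network admits a reliable controller, then
\begin{equation}\label{eq:low}
\epsilon^3\geq c\,\sigma^2H\rho\,d\Big(d+\ell\log\frac{T}{\delta T_0}\Big).
\end{equation}
\item Necessary exploration: there are a network with a permanently safe plan and known costs in $[0,1]$ such that every reliable controller, for some drift, has $J_t\geq V^\epsilon_t+1/2$ in an expected fraction at least $c\min\{1,d^2\sigma^2H\rho/\epsilon^3\}$ of the cycles.
\item Economic loss: suppose that $\epsilon=(d^2\sigma^2H\rho)^{1/4}\leq\min\{1,\sigma\}$ and $B\geq8$. There are a network and known costs in $[0,1]$ such that every reliable controller has $\mathbb E\big[\frac1T\sum_t(J_t-V_t^0)\big]\geq c\epsilon$ for some drift that satisfies~\eqref{eq:sens} with $\kappa=1$ at every tolerance in $(0,1]$. The sum runs over the executed cycles.
\end{enumerate}
\end{theorem}

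To sum up, let $\epsilon\leq\sigma$ and $T\geq T_0^2$. The drift rates allowed by~\eqref{eq:thr} and~\eqref{eq:low} then differ by a factor of at most $C\ell^2$. If in addition $\log(T/\delta)\geq d\ell$, they agree up to an absolute constant, and the critical drift rate is
\[
\rho_{\mathrm{crit}}\asymp\frac{\epsilon^3}{\sigma^2H\,d\,\log(B/\epsilon)\,\log(T/\delta)} .
\]
The factor $\log(B/\epsilon)$ arises because an unfamiliar region must be entered gradually.

\section{Conclusion}\label{sec:concl}
A permanently safe backup is not needed for safe learning of a drifting last layer. Below a critical drift rate, a controller can renew its own safety certificate, follow every region available to a clairvoyant controller, and operate near-optimally most of the time. Above that rate, there are networks on which no controller is reliable.

The results assume a known bound on the drift and, like earlier guarantees of this kind, global solutions of non-convex planning problems. The constants have not been optimised. It remains open to close the logarithmic gap for short lifetimes and to implement Theorem~\ref{th:3} efficiently.

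\appendices
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:kf}}
Fix an epoch and number its steps $k=1,\dots,WH$. With $\Delta_k=\theta^\star_{k+1}-\theta^\star_k$, define the following vectors of $WH$ blocks:
\[
\vartheta=\Big(\frac{\theta^\star_1}{B},\frac{\Delta_1}{\sqrt q},\dots,\frac{\Delta_{WH-1}}{\sqrt q}\Big),\qquad
\psi_k(x)=\big(Bx,\underbrace{\sqrt q\,x,\dots,\sqrt q\,x}_{k-1},0,\dots,0\big).
\]
Then $\theta_k^{\star\top}x=\vartheta^\top\psi_k(x)$ and $\|\vartheta\|^2\leq1+(WH\rho/\omega)^2\leq2$.

Let $\psi^1,\dots,\psi^n$ be the vectors $\psi_k(x_k)$ at the steps selected so far, with measurements $\tilde y^i$ and noises $\eta^i$. Put
\[
\Lambda=I+r^{-1}\sum_i\psi^i\psi^{i\top},\qquad \hat\vartheta=r^{-1}\Lambda^{-1}\sum_i\psi^i\tilde y^i .
\]
These formulas and the Kalman recursion compute the posterior of the same auxiliary model, in which $\vartheta\sim\mathcal N(0,I)$ and the noise is $\mathcal N(0,r)$. Hence, as algebraic identities at step $k$,
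\begin{equation}\label{eq:id}
\bar\theta^\top x=\hat\vartheta^\top\psi_k(x),\qquad\|x\|_P=\|\psi_k(x)\|_{\Lambda^{-1}}.
\end{equation}

\textit{Number of selections.} By~\eqref{eq:id}, each selection multiplies $\det\Lambda$ by at least $1+9\omega^2/r$. Write $\nu=n\omega^2/(dr)$. Since $9\omega^2\leq r$, we obtain $\log\det\Lambda\geq\frac92d\nu$.

For an upper bound, we split the Gram matrix of the $\psi^i$ as $G_1+G_2$, similarly to \citet{vakili2021}. Here $G_1$ is the Gram matrix of the first blocks projected on the subspace of Assumption~\ref{ass:plans}. It has rank at most $d$ and trace at most $nB^2$. The remainder $G_2\succeq0$ has diagonal entries at most $\omega^2+qWH=2\omega^2$. Concavity of $\log\det$ gives
\[
\log\det\Lambda\leq\log\det(I+G_1/r)+\operatorname{tr}(G_2)/r\leq d\log(1+e^{2\ell}\nu)+2d\nu\leq d(2\ell+3\nu).
\]
Comparing the two bounds yields $\nu\leq4\ell/3$. Therefore $n\leq N$ and $\log\det\Lambda\leq6d\ell$.

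\textit{Confidence.} We use Theorem~1 of \citet{abbasi2011}. For predictable vectors $\xi_i$ and conditionally $\sigma$-subGaussian $\eta_i$, it states that with probability at least $1-\delta'$, at all times,
\[
\Big\|\sum_i\xi_i\eta_i\Big\|^2_{\Lambda^{-1}}\leq\sigma^2\big(\log\det\Lambda+2\log(1/\delta')\big),\qquad\Lambda=I+\sum_i\xi_i\xi_i^\top .
\]
Take $\xi_k=\psi_k(x_k)/\sqrt r$ at selected steps, $\xi_k=0$ otherwise, and $\delta'=\delta/T$. The bound is then at most $r$, by~\eqref{eq:par}. Since $\hat\vartheta-\vartheta=\Lambda^{-1}(r^{-1}\sum_i\psi^i\eta^i-\vartheta)$, it follows that $\|\hat\vartheta-\vartheta\|_\Lambda\leq1+\sqrt2<3$. This last step is pathwise, so $\vartheta$ may depend on the data. The Cauchy--Schwarz inequality, \eqref{eq:id} and a union bound over at most $T$ epochs prove~\eqref{eq:conf}. $\hfill\square$

\subsection{Proof of Theorem~\ref{th:1}}
\textit{Sparse exploration.} If $w_t(a)>10\omega$, the selected state has $\|x\|_P>3\omega$ at the start of the cycle, and $P$ only grows until that state is reached. Lemma~\ref{lem:kf} therefore applies and gives claim 3. From now on we work on the event~\eqref{eq:conf}.

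Consider a cycle $t$ reached by the algorithm. Let $t'<t$ be the last goal-reaching cycle, with $t'=0$ and $\Z_0=\{a^\circ\}$ if there is none. Then $\M=\Z_{t'}$. Since $N<W$, every completed epoch contains a goal-reaching cycle, so $t-t'\leq2W$. Consequently,
\begin{equation}\label{eq:slow}
|m_t(a)-m_s(a)|\leq2WH\rho\leq2\omega\qquad\text{for }\max\{t',1\}\leq s\leq t,\ a\in\A .
\end{equation}

\textit{Safety.} By~\eqref{eq:sand}, \eqref{eq:slow} and Assumption~\ref{ass:cost}, $m_t\geq2\omega$ on $\Z_t\cup\M$. The true outputs during the cycle differ from $Y_t(a)$ by at most $H\rho+\omega\leq2\omega$. This proves claim 2.

\textit{Recursive feasibility.} We show by induction that $\R_t\subseteq\Z_t$ whenever the test in line 4 fails. The argument carries the connectedness reasoning of \citet{prajapat2025a} across time. The inclusion holds for $t=0$, so assume $\R_{t'}\subseteq\Z_{t'}=\M$.

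Let $a\in\R_t$. By~\eqref{eq:R}, there are connected sets $\C_s\subseteq\{m_s\geq\epsilon\}$, $s=t'+1,\dots,t$, such that $\C_{t'+1}$ meets $\R_{t'}$, consecutive sets intersect, and $a\in\C_t$. Their union $\C$ is connected and meets $\M$. By~\eqref{eq:slow}, $m_t\geq28\omega$ on $\C$.

As the test fails, $w_t\leq10\omega$ on $\Z_t\cup\M$. Thus~\eqref{eq:sand} gives
\begin{equation}\label{eq:clopen}
\lm_t\geq8\omega\qquad\text{on }\C\cap(\Z_t\cup\M).
\end{equation}
In particular, $\C\cap\Z_t$ contains the non-empty set $\C\cap\M$. It is closed in $\C$. It is also open in $\C$, because by~\eqref{eq:clopen} it equals $\C\cap\{\lm_t>4\omega\}$. Hence $\C\subseteq\Z_t$, which completes the induction. The algorithm stops only if the test fails and $\Z_t=\emptyset$, so claim 1 follows.

\textit{Close-to-optimal performance.} In a goal-reaching cycle, predicted and nominal costs differ by at most $10L\omega$ on $\Z_t\supseteq\R_t$. Nominal and incurred costs differ by at most $2L\omega$. Therefore $J_t\leq V^\epsilon_t+22L\omega\leq V^\epsilon_t+L\epsilon$. $\hfill\square$

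\subsection{Proof of Theorem~\ref{th:2}}
The proof of Lemma~\ref{lem:kf} uses only the properties of $\X$ and Assumption~\ref{ass:drift}, so it still applies. On the event~\eqref{eq:conf}, we show by induction that the current equilibrium satisfies $m_t(a^e)\geq\mu$.

While this holds, every plan in $\Z_t\cup\{a^e\}$ is safe. In a non-exploration cycle, the argument around~\eqref{eq:clopen}, with $\C=\C_t(e)$, gives $\C_t(e)\subseteq\Z_t$. Thus the algorithm does not stop, and the cost bound follows as before.

The equilibrium $e'$ of Assumption~\ref{ass:dead} lies on a plan in $\Z_t$, so $w_t(a^{e'})\leq10\omega$ and $\lm_t(a^{e'})\geq\mu+\epsilon-20\omega=\mu+10\omega$. Hence a transfer is feasible. It is safe because it visits only states of a plan in $\Z_t$. Its destination has margin at least $\mu+10\omega$, as does the initial equilibrium. The next transfer occurs within $2W$ cycles, during which this margin falls by at most $2\omega$. This completes the induction. $\hfill\square$

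\subsection{Proof of Theorem~\ref{th:3}}
Set $\delta'=\delta/(4T)$ and $\Gamma=\lceil11d\ell\rceil$. Fix an epoch starting at cycle $t_0$. Let $\theta^\circ$ be the true last layer at its first step, and let $m^\circ=m_{t_0}$. By~\eqref{eq:out}, all outputs during the epoch are within $\omega$ of those given by $\theta^\circ$.

Inductively, the controller holds a compact set $\M\supseteq\R_{t_0-1}$ of plans that are safe throughout the epoch. Initially $\M=\{a^\circ\}$.

\textit{(1) Design.} The controller builds a list of states $\xi_1,\dots,\xi_p$, initially empty, each stored with a plan that visits it. Define
\[
G=(\omega/B)^2I+\sum_i\xi_i\xi_i^\top,\qquad s(a)=\max_h\|x_h(a)\|_{G^{-1}}.
\]
To \emph{add} a plan means to append a state attaining this maximum. Only plans with $s(a)\geq1$ are added, so each addition at least doubles $\det G$, and $2^p\leq(1+e^{2\ell}p/d)^d$. Using $\log(1+\nu)\leq0.2+\nu/2$ and $\ell\geq\log30$, we obtain $p\leq\Gamma$. Additions never increase $s$.

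\textit{(2) Estimation.} A \emph{sweep} applies the $p$ stored plans once each. After $n$ fresh sweeps, let $\bar y_i$ and $\bar\eta_i$ be the average measurement and noise at $\xi_i$, and set $\hat\theta=G^{-1}\sum_i\xi_i\bar y_i$. Let $\tilde\theta$ be the average of $\theta^\star$ over the first steps of these sweeps, or $\theta^\circ$ if $p=0$. Then $\bar y_i=\tilde\theta^\top\xi_i+b_i+\bar\eta_i$ with $|b_i|\leq pH\rho$.

For $x\in\X$ with $\|x\|_{G^{-1}}\leq1$, the weights $\alpha_i=\xi_i^\top G^{-1}x$ satisfy $\sum_i\alpha_i^2\leq1$, and
\begin{equation}\label{eq:dec}
x^\top(\hat\theta-\theta^\circ)=x^\top(\tilde\theta-\theta^\circ)-\frac{\omega^2}{B^2}x^\top G^{-1}\tilde\theta+\sum_i\alpha_ib_i+\sum_i\alpha_i\bar\eta_i .
\end{equation}
The first two terms are at most $\omega$ in absolute value. So is the third, because $p^{3/2}\leq\Gamma^2\leq N'<W$. The last term is $\sigma/\sqrt n$-subGaussian. Two consequences follow, each with conditional probability at least $1-\delta'$.
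\begin{itemize}
\item With $n_1=\lceil2\sigma^2\omega^{-2}\log(2H/\delta')\rceil$ sweeps, the error~\eqref{eq:dec} is at most $4\omega$ along any one plan with $s\leq1$ that is chosen independently of these sweeps.
\item With $n_2=\lceil8\sigma^2\omega^{-2}(2d+\log(1/\delta'))\rceil$ sweeps, it is at most $4\omega$ along all plans with $s\leq1$. Indeed, a union bound over a $1/2$-net of the unit sphere, of size at most $5^d$, gives $\|G^{-1/2}\sum_i\xi_i\bar\eta_i\|\leq\omega$.
\end{itemize}
A plan \emph{passes} if its margin computed with $\hat\theta$ is at least $15\omega$.

\textit{(3) Controller.} First add plans from $\M$ until $s<1$ on $\M$. Let the candidate set $\Theta$ be an $\omega$-net $\Theta_0$ of the ball of radius $B$, with $|\Theta_0|\leq(3B/\omega)^d$. Perform $n_3=\Gamma+\lceil\log_2(|\Theta_0|/\delta')\rceil$ of the following rounds, ending early if $\Theta$ or the \emph{frontier} $\{a\mid s(a)=1\}$ is empty.
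\begin{enumerate}
\item Each $\theta\in\Theta$ proposes a frontier plan with the largest margin under $\theta$.
\item Run $n_1$ sweeps and compute $\hat\theta$.
\item Draw a candidate uniformly from $\Theta$. If its proposal passes, add that plan.
\item Delete from $\Theta$ all candidates whose proposals did not pass.
\end{enumerate}
Then run $n_2$ sweeps, and let $\Z$ be the set of passing plans with $s\leq1$. Stop if $\Z=\emptyset$. Otherwise minimise the predicted cost over $\Z$ in each remaining cycle of the epoch, and use $\Z$ as the next $\M$. Exploration takes at most $\Gamma(n_3n_1+n_2)\leq N'$ cycles.

\textit{(4) Good event.} The rounds form a randomised version of the halving method \citep{littlestone1988}. Let $F$ count the rounds in which the drawn proposal does not pass. If a fraction $f$ of the candidates is deleted in a round, the drawn one is among them with probability $f$. Since $(1+f)(1-f)\leq1$, the process $2^F|\Theta|$ is a non-negative supermartingale. It therefore stays below $|\Theta_0|/\delta'$ with probability at least $1-\delta'$.

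Fix $\theta'\in\Theta_0$ within $\omega$ of $\theta^\circ$. In every round, we also require error at most $4\omega$ along the proposal of $\theta'$ and along the drawn proposal. In the final estimate, we require it along all plans with $s\leq1$. There are at most $T$ epochs and at most $T$ rounds that involve measurements. Hence all these requirements hold with probability at least $1-4T\delta'=1-\delta$.

\textit{(5) Guarantees.} Every plan added in a round, and every plan in $\Z$, has $m^\circ\geq11\omega$. Such a plan is safe during this epoch and the next.

Call a frontier plan \emph{deep} if $m^\circ\geq29\omega$. If a deep plan exists, the proposal of $\theta'$ has $m^\circ\geq27\omega$ and passes. Suppose that a deep plan existed at every stage. Then $\theta'$ would never be deleted, all $n_3$ rounds would take place, and $F<\log_2(|\Theta_0|/\delta')$. More than $\Gamma$ plans would be added, which is impossible. So at some stage there is no deep plan.

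Let $a\in\R_t$ for any cycle $t$ of the epoch. As in the proof of Theorem~\ref{th:1}, $a$ lies in a connected set $\C$ that meets $\M$, and now $m^\circ\geq29\omega$ on $\C$. At the stage just found, $s\neq1$ on $\C$, while $s<1$ on $\M$. By connectedness, $s<1$ on $\C$ from then on. The final estimated margin of $a$ is at least $25\omega$, so $a\in\Z$.

Thus $\R_t\subseteq\Z$ throughout the epoch, which gives feasibility and continues the induction. On $\Z$, predicted outputs are within $5\omega$ of both the nominal and the true ones. Therefore $J_t\leq V_t^\epsilon+10L\omega$ after exploration. $\hfill\square$

\subsection{Proof of Theorem~\ref{th:4}}
We use two standard testing arguments \citep[see][Chapter~2]{tsybakov2009}. Let $\mathcal V=\{\pm1/\sqrt p\}^p$ and $N_0=p^2\sigma^2/(1600\epsilon^2)$.

\begin{lemma}\label{lem:assouad}
Let $v^\star$ be uniform on $\mathcal V$. Suppose that an adaptive procedure takes at most $N_0$ measurements whose means depend on $v^\star$, and that flipping one sign of $v^\star$ changes each mean by at most $4\epsilon/p$. Then its output $v\in\mathcal V$ satisfies $\mathbb P(v^\top v^\star\geq1/2)\leq0.7$.
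\end{lemma}
\begin{IEEEproof}
The Kullback--Leibler divergence caused by one flip is at most $8N_0\epsilon^2/(p^2\sigma^2)=1/200$. By Pinsker's inequality the total variation is at most $1/20$, so each sign is guessed correctly with probability at most $0.525$. The event requires three quarters of the signs to be correct. Markov's inequality gives $0.525/0.75=0.7$.
\end{IEEEproof}

\begin{lemma}\label{lem:com}
Let $\mathbb P,\mathbb P'$ be the laws of one controller under two deterministic drifts. Let $E$ be an event determined when the plan of a bounded stopping cycle is chosen. Suppose that, on $E$, the squared differences of the means of all earlier measurements sum to at most $K\sigma^2$. Then $\mathbb P'(E)\geq e^{-K}\mathbb P(E)^2$.
\end{lemma}
\begin{IEEEproof}
The stopped likelihood ratio is $d\mathbb P/d\mathbb P'=e^{U-Q/2}$. Here $U$ is a $\mathbb P'$-martingale with conditionally Gaussian increments, and its total conditional variance $Q$ is at most $K$ on $E$. By the Cauchy--Schwarz inequality, $\mathbb P(E)^2\leq\mathbb P'(E)\,e^K\,\mathbb E'[e^{2U-2Q}]=e^K\mathbb P'(E)$.
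\end{IEEEproof}

In all three constructions, $x_{k+1}$ is a continuous piecewise-linear function of $u_k$. The first input of a plan is a point of a finite tree, and the remaining inputs are idle and produce $x=0$. Only the first output $y$ of a cycle is constrained, by $y\leq y_{\max}$. We take $y_{\max}=\epsilon$ unless stated otherwise.

In (a) and (c) the features have norm at most $\sqrt2$, so the actual state is half the feature vector and $\theta^\star$ is twice the stated parameter. With $n=\lceil2\epsilon/(H\rho)\rceil\leq3\epsilon/(H\rho)$, the stated parameters can always move a distance $\epsilon$ in $n$ cycles.

\textit{(a) The first term of~\eqref{eq:low}.} Let $p=d-1$. The tree is a star with centre $a^\circ$ and one edge for each $v\in\mathcal V$. At position $z\in[0,1]$ on edge $v$, the output is $y=\theta_0+z\,\vartheta^\top v$.

Over $3n$ cycles, $(\theta_0,\vartheta)$ moves linearly from zero to $2\epsilon(1,-v^\star)$, and then stays there. Initially all plans have margin $\epsilon$, and the tip of edge $v^\star$ keeps that margin. Thus $\R_T\neq\emptyset$. In cycle $3n+1$, every safe plan has $v^\top v^\star\geq1/2$. By Lemma~\ref{lem:assouad}, reliability forces $3n>N_0$, that is, $\epsilon^3\geq c\,d^2\sigma^2H\rho$.

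\textit{(b) The second term of~\eqref{eq:low}.} Let $p=d-2$. The tree has a \emph{home} vertex $a^\circ$ joined to a \emph{gate}, from which $p$ \emph{corridors} leave. The outputs at home, at the gate and at the corridor ends are the parameters $\theta_{\rm h},\theta_{\rm g},\theta_1,\dots,\theta_p$. They are interpolated linearly along the edges. At depth $z\in[0,1]$ in corridor $j$, therefore, $y=(1-z)\theta_{\rm g}+z\theta_j$.

A \emph{trial} $(i,j,\lambda)$, with $i\neq j$ and $\lambda\in[4\epsilon,B]$, starts from $\theta_{\rm h}=0$ and all other parameters equal to $4\epsilon$. It has three phases:
\begin{enumerate}
\item over $\lceil B/(H\rho)\rceil$ cycles, $\theta_j$ rises to $\lambda$;
\item over $6n$ cycles, $\theta_{\rm g}$ and $\theta_i$ fall to zero;
\item over $6n$ cycles, $\theta_{\rm h}$ and $\theta_{\rm g}$ rise to $4\epsilon$.
\end{enumerate}
The motion is then retraced. The clairvoyant controller keeps margin $\epsilon$ by moving to the end of corridor $i$ at the end of phase 2, and later back. At the end of phase 3, the \emph{deadline}, only depths $z\geq3/4$ in corridor $i$ are safe.

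Fix a controller for one trial. Entering a corridor in phase 1, or stopping, is a failure in every trial. In these cases we may let the controller stay at home instead, which fails at the deadline. Let $\mathbb P$ be its law under the reference drift in which $\theta_{\rm h},\theta_{\rm g}$ move as above and $\theta_1=\dots=\theta_p=4\epsilon$ throughout. Safety is not required under $\mathbb P$.

Label as $1$ and $2$ the two corridors with the fewest expected visits in phases 2 and 3. By Markov's inequality, with $\mathbb P$-probability at least $1/2$ they together receive at most $\bar n=48n/p$ visits. Put
\[
z_0=2\epsilon/B\leq1/4,\qquad g=\log(1/z_0)/\bar n .
\]
For $j\in\{1,2\}$, let $S_j$ be the sum of the squared depths of the earlier visits to corridor $j$. Call a visit at depth $z$ \emph{bold} if $z^2>z_0^2+gS_j$. Any other visit multiplies $z_0^2+gS_j$ by at most $1+g$. Hence, after at most $\bar n$ visits of which none is bold,
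\begin{equation}\label{eq:timid}
z_0^2+gS_j\leq z_0^2e^{g\bar n}=z_0,\qquad j=1,2 .
\end{equation}
The event of at most $\bar n$ visits is covered by events of the following two kinds.
\begin{itemize}
\item \emph{Up to and including the deadline there are at most $\bar n$ visits, and none is bold.} By~\eqref{eq:timid}, all their depths are at most $1/2$. The controller thus fails in the trial $(1,2,4\epsilon)$. The squared mean differences from the reference sum to at most $16\epsilon^2S_1\leq16\epsilon^2/g$.
\item \emph{The first bold visit follows at most $\bar n$ visits, occurs in corridor $j$, and has scale $\lambda$.} The scale of a depth $z>z_0$ is the least $\lambda\in\{4\epsilon,8\epsilon,16\epsilon,\dots\}$ with $\lambda z>\epsilon$. It satisfies $\lambda z\leq4\epsilon$ and $\lambda\leq B$. This visit is unsafe in the trial $(i,j,\lambda)$ with $\{i,j\}=\{1,2\}$. Since $S_j<z^2/g$, the earlier squared mean differences sum to at most $\lambda^2S_j+16\epsilon^2S_i\leq32\epsilon^2/g$.
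\end{itemize}
There are at most $1+2\log_2(B/\epsilon)\leq5\ell$ such events, so one of them has $\mathbb P$-probability at least $1/(10\ell)$. By Lemma~\ref{lem:com}, some trial causes failure with probability at least
\[
\pi=\frac{e^{-K}}{100\ell^2},\qquad K=\frac{32\epsilon^2}{\sigma^2g}\leq\frac{C\epsilon^3}{\sigma^2H\rho\,d\ell},
\]
where we used $\log(1/z_0)\geq\ell/4$ and $p\geq d/2$.

A number $M\geq cTH\rho/B$ of trials fit into $T$ cycles. Conditionally on surviving the earlier trials, the controller acts as a randomised controller for the next one. We can therefore choose the trials one after another so that each has conditional failure probability at least $\pi$. This gives a deterministic drift with $\R_T\neq\emptyset$. Reliability requires $(1-\pi)^M\geq1-\delta$, hence $\pi M\leq2\delta$, and so $K\geq\log(T/(\delta T_0))$. Together with (a), this proves claim 1.

\textit{(c) Claims 2 and 3.} Let $p=d-1$, $y_{\max}\geq\epsilon$ and $f\in(0,1]$. The tree is a star with centre $a^\circ$. On one edge the features vanish, and the cost falls linearly from $1$ at the centre to $1/2$. For each $v\in\mathcal V$ there is a further edge $z\in[0,2]$ with
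\[
y=\min\{z,1\}\,(\theta_0+\vartheta^\top v),\qquad\theta_0=y_{\max}+\epsilon .
\]
Time is divided into periods of $5n$ cycles, and initially $\vartheta=0$. In the first $4n$ cycles of a period, $\vartheta$ moves linearly to $-2\epsilon v^\star$ for a fresh uniform $v^\star$. It then stays there. The last $\lceil fn\rceil$ cycles of the period are \emph{peak} cycles. On the edges $v$ the cost is $1$, except that it equals $2-z$ for $z>1$ in peak cycles.

In peak cycles, the whole edge $v^\star$ has margin at least $\epsilon$. Hence $V_t^\epsilon=V^0_t$ equals $0$ in peak cycles and $1/2$ otherwise. No plan costs less, so the excess $J_t-V_t^0$ is never negative.

Within a period, let $\tau$ be the first peak cycle in which a plan with $z>1$ is applied. Such a plan is safe only if $v^\top v^\star\geq1/2$. Before $\tau$, every peak cycle and every cycle with non-zero features has excess at least $1/2$.

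By Lemma~\ref{lem:assouad}, with probability at most $0.7$ the cycle $\tau$ exists, is safe, and is preceded in its period by at most $N_0$ cycles with non-zero features. A reliable controller fails with probability at most $1/4$. So, with probability at least $0.05$, the period contains at least $\min\{fn,N_0\}$ cycles with excess at least $1/2$. We sum over periods and fix a sequence of vectors $v^\star$ that attains at least the average. The expected fraction of such cycles is then at least
\begin{equation}\label{eq:frac}
c\min\{f,\;d^2\sigma^2H\rho/\epsilon^3\}.
\end{equation}
Taking $y_{\max}=\epsilon$ and $f=1$, for which $\|\theta^\star\|\leq6\epsilon\leq B$, proves claim 2.

For claim 3, take $y_{\max}=1$ and $f=\epsilon$, for which $\|\theta^\star\|\leq6\leq B$. Both terms in the minimum in~\eqref{eq:frac} then equal $\epsilon$, which gives the stated loss. It remains to verify~\eqref{eq:sens}. For tolerances up to $\epsilon$, its left-hand side is zero. For tolerances in $(\epsilon,1]$, the edge with zero features remains available, so the left-hand side is at most half the fraction of peak cycles. Since $fn\geq2\epsilon^2/(H\rho)=2d^2\sigma^2/\epsilon^2\geq1$, this fraction is at most $2\epsilon/5$. Hence~\eqref{eq:sens} holds with $\kappa=1$. $\hfill\square$

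\end{document}
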